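# The price of protection against posterior drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether posterior drift can make a rolling market timing strategy lose money indefinitely, and what it costs to rule this out. For ridge regression on a long window, a suitable drift turns the expected return into a permanent loss of 21.7% of its no-drift value, whatever the complexity and the shrinkage. We call a strategy drift-proof if this worst-case ratio tends to zero. With a window of $n$ observations, $p$ Gaussian features and signal level $s$, and among all strategies whose leverage stays controlled under drift, protection is asymptotically free if and only if $n^2s^2/p\to\infty$. When $n^2s^2/p\to0$, the best drift-proof strategy keeps the fraction $(2\mu)^{-1/2}\approx0.9328$ of the Sharpe ratio of optimal ridge, where $\mu$ is the $L^2$ autoconvolution constant of additive combinatorics. For i.i.d. features, we also find the best linear drift-proof strategy at every complexity, and we show that exponential forgetting protects the investor only below a critical complexity.

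***Keywords:*** Overparametrization, Posterior Drift, Market Timing, Positive Definite Functions, Autoconvolution.

## 1 Introduction

Linear models with more parameters than observations have been widely studied in return prediction since Kelly et al. (2024). Coqueret and Laguerre (2025) examine them under *posterior drift*, that is, when the loadings change between the training and testing samples. With i.i.d. features, they show that the expected return of ridge market timing converges to
$$f(z;c)\,\langle\beta_{\rm is},\beta_{\rm oos}\rangle, \tag{1}$$
where $z$ is the shrinkage and $c$ the complexity of the fitted model. A break in the loadings can therefore make the expected return negative.

Formula (1) describes a single break. In their backtest, however, the model is re-estimated every month, so each out-of-sample loading becomes an in-sample loading one month later. A reversal then causes a temporary loss, which the strategy may recoup afterwards. This leads to the questions of the present paper. Can a path of loadings make the losses outweigh the gains forever? If so, how much performance must an investor give up to be protected against *every* path?

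Several strands of work are related.

- Capponi et al. (2025) and Song and Ding (2026) study the choice of memory and complexity under nonstationarity. Their criterion is prediction error.
- Nagel (2025) links short-window overparametrized timing to trend following. The profit of a linear trend rule is a weighted sum of autocovariances, with a known spectral form (Bruder and Gaussel, 2011; Dao et al., 2017; Sepp and Lucic, 2026). Our Lemma 1 is this classical computation, which control theory knows as passivity (Willems, 1972).
- No-loss guarantees for a single return series appear in Barmish and Primbs (2016) and Kapralov and Panigrahy (2011). We borrow from the latter the idea of scaling a bet by a function of its discounted past gains.
- The scale $s\asymp\sqrt p/n$ is the detection boundary for a dense regression vector (Ingster et al., 2010).

To our knowledge, the cost of a no-loss guarantee has not been determined when the loadings must be estimated in high dimension.

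We make two contributions, summarized in Table 1. The main one is Proposition 2, which covers nonlinear strategies. It identifies exactly when protection is free, and gives its price when drift cannot be detected. The second concerns linear strategies. Reweighting the *residuals* of ridge regression is optimal, whereas the usual exponential reweighting of the *loss* fails once complexity is high.

| Proposition | Strategies | Features | Result |
|---|---|---|---|
| 1 | Rolling ridge | Correlated | Permanent loss of 21.7% of the no-drift return |
| 2 | All stable strategies | Correlated | Threshold $n^2s^2\asymp p$, and exact price below it |
| 3 | Linear in past returns | I.i.d. | Optimal strategy at every complexity |
| 4 | Weighted ridge | I.i.d. | Critical complexity for protection |

**Table 1: Overview of the results.**

**Notations.** The Euclidean, operator and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. The $L^q$ norm of a function or random variable is $\|\cdot\|_q$. The constant $C$ does not depend on $n$ and may change between occurrences. Limits are taken as $n\to\infty$. For $k\in L^1(0,\infty)$, we write $\hat k(\lambda)=\int_0^\infty k(u)\cos(\lambda u)\,du$.

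## 2 Theoretical grounding

### 2.1 Setup: rolling windows and arbitrary drift

The return that follows the observation of the features $x_t\in\mathbb R^p$ is
$$y_t=x_t'\beta_t+e_t,\qquad t\in\mathbb Z.$$
The dimension $p$, the feature covariance $\Sigma$ and the signal level $s>0$ may depend on the window length $n$. The following assumption holds throughout.

**Assumption 1.** The variables $x_t\sim\mathcal N(0,\Sigma)$ and $e_t\sim\mathcal N(0,1)$ are all independent. The matrix $\Sigma$ is positive definite, with $\operatorname{tr}\Sigma=p$ and $\|\Sigma\|_{\rm op}\le C$. Moreover, $s\le C$ and $n\le Cp$.

A **drift** is any process $(\beta_t)$, independent of the features and the noise, such that $\mathbb E\|\beta_t\|^2\le s$ and $\mathbb E\|\beta_t\|^4\le3s^2$ for all $t$. Every deterministic path in the ball of radius $\sqrt s$ qualifies. So do the **rotations**
$$\beta_t=\xi_1\cos(\omega t)+\xi_2\sin(\omega t),\qquad \xi_1,\xi_2\ \text{i.i.d. }\mathcal N(0,\alpha^{-1}I),\qquad \alpha:=p/s,$$
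for $\omega\in[0,\pi]$. We write $\mathbb P_\omega$ and $\mathbb E_\omega$ under a rotation. The case $\omega=0$ is the usual no-drift benchmark.

Let $X$ have rows $x_{t-1}',\dots,x_{t-n}'$ and let $Y=(y_{t-1},\dots,y_{t-n})'$. A **strategy** is a position $\pi_t=F(x_t,X,Y)$, where $F$ is any measurable function that makes $\pi_t$ square integrable under every drift. Its return is $\pi_ty_t$. Without drift, its expected return, leverage and Sharpe ratio are
$$\mathcal E(\pi)=\mathbb E_0[\pi_ty_t],\qquad \mathcal L(\pi)=\mathbb E_0[\pi_t^2],\qquad SR(\pi)=\frac{\mathcal E(\pi)}{\sqrt{\mathbb V_0[\pi_ty_t]}}.$$
We only consider strategies with $\mathcal E(\pi)>0$.

The ridge strategy is $\pi_t(z)=x_t'(X'X+nzI)^{-1}X'Y$. For $nz=\alpha$, it equals $\mathbb E_0[y_t\mid x_t,X,Y]$, and we denote it by $\pi_t^*$. Hence $\mathcal E(\pi)=\mathbb E_0[\pi_t\pi_t^*]$ and $\mathcal E_*:=\mathcal E(\pi^*)=\mathcal L(\pi^*)$. By Cauchy–Schwarz, the **efficiency**
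$$\operatorname{eff}(\pi)=\frac{\mathcal E(\pi)^2}{\mathcal L(\pi)\,\mathcal E_*}$$
is at most one, with equality for $\pi^*$.

**Definition 1.** The **exposure** of a strategy is its worst long-run loss relative to its no-drift return:
$$D(\pi)=\frac1{\mathcal E(\pi)}\ \sup_{\text{drifts}}\ \limsup_{T\to\infty}\Big(-\frac1T\sum_{t=1}^T\mathbb E[\pi_ty_t]\Big).$$
A sequence of strategies, one for each $n$, is **drift-proof** if $D(\pi)\to0$. It is **stable** if $\mathbb E[\pi_t^2]\le C\mathcal L(\pi)$ for all drifts and all dates.

Stability only requires that drift cannot multiply the leverage by an unbounded factor. The strategy $\pi^*$ is stable (Appendix C.1).

### 2.2 Portfolio performance under repeated drift

For a summable sequence $w=(w_j)_{j\ge1}$ with positive sum, set
$$d(w)=-\min_\omega\frac{\sum_jw_j\cos(j\omega)}{\sum_jw_j}.$$
This number is nonnegative, because the numerator has zero mean over $\omega$. We write $\mathbf 1$ for the vector of $n$ ones.

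**Proposition 1.** *For all $n$, $p$ and $z>0$,*
$$\mathbb E_\omega[\pi_t(z)y_t]=\mathcal E(\pi(z))\cdot\frac1n\sum_{j=1}^n\cos(j\omega). \tag{2}$$
*Consequently $D(\pi(z))\ge d(\mathbf 1)$, with equality if $\Sigma=I$, and*
$$d(\mathbf 1)\to d_*:=-\min_{\lambda>0}\frac{\sin\lambda}{\lambda}=0.2172\ldots$$

The proof is in Appendix B. The worst rotation has a period of about $1.4n$. It leaves the law of $\beta_t$ unchanged, yet the strategy loses in expectation at every date. Neither complexity nor shrinkage affects the ratio.

### 2.3 The price of protection

#### 2.3.1 A general model: correlated features

The price involves a constant that comes from the work of Green (2001) on generalized Sidon sets:
$$\mu=\inf\Big\{\|g*g\|_2^2:\ g\in L^1(-\tfrac12,\tfrac12)\text{ real-valued},\ \textstyle\int g=1\Big\}.$$
White (2022, Theorem 1) shows that $0.57463<\mu<0.57465$. We use these bounds only for numerical values.

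**Proposition 2.** *Let $\tau=n^2s^2/p$.*

*(i) If $\tau\to0$, every stable drift-proof sequence satisfies*
$$\limsup\operatorname{eff}(\pi)\le\frac1{2\mu}\approx0.8701,\qquad \limsup\frac{SR(\pi)}{SR(\pi^*)}\le\frac1{\sqrt{2\mu}}\approx0.9328.$$
*Both bounds are attained by a stable drift-proof sequence of the form*
$$\pi_t=x_t'\sum_{j=1}^nw_j\,y_{t-j}x_{t-j}, \tag{3}$$
*with weights that depend only on $n$.*

*(ii) If $\tau$ is bounded, every stable sequence with $\operatorname{eff}(\pi)\to1$ has $\liminf D(\pi)\ge d_*$.*

*(iii) If $\tau\to\infty$, there is a stable drift-proof sequence with $\operatorname{eff}(\pi)\to1$ and $SR(\pi)/SR(\pi^*)\to1$.*

*In particular, a stable drift-proof sequence with efficiency tending to one exists if and only if $\tau\to\infty$.*

The proof is postponed to Appendix C. The constant in (i) does not depend on $\Sigma$ or $s$. The bound applies to every stable rule computed from the window, including rules that use change point tests, stop-losses or neural networks.

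The mechanism is as follows. When $\tau$ is small, the window cannot distinguish a rotation from constant loadings, and only the linear part of a strategy earns a return. Protection forces the memory profile of that part to be positive definite. Such a profile is the autocorrelation of a function $g$, and its leverage is proportional to $\|g*g\|_2^2$. When $\tau$ is large, the investor can estimate recent profitability on a negligible fraction of the window, and stop trading when it is negative.

#### 2.3.2 The case of i.i.d. features

For $\Sigma=I$, we can optimize exactly over **linear strategies** $\pi_t=x_t'B(X)Y$, where $B(X)$ is any $p\times n$ matrix function. If $B_j$ is its $j$-th column, the **memory profile** of the strategy is $w_j=p^{-1}\mathbb E[x_{t-j}'B_j]$.

Let $n\ge2$, $G=XX'$, $K=(G+\alpha I)^{-1}$ and $M_{ij}=\mathbb E[G_{ij}K_{ij}]$. The matrix $M$ is positive definite by the Schur product theorem. By exchangeability, it has an eigenvalue $m_1$ on $\mathbf 1$ and a single eigenvalue $m_2$ on $\mathbf 1^\perp$. We set $\kappa=m_1/m_2$.

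**Proposition 3.** *Let $\Sigma=I$. Every linear strategy with memory profile $w$ satisfies*
$$D(\pi)\ge d(w),\qquad \operatorname{eff}(\pi)\le\Big[1+\kappa\Big(\frac{n\|w\|^2}{(\sum_jw_j)^2}-1\Big)\Big]^{-1}.$$
*For every $w$ with positive sum, the strategy*
$$\pi_t^v=x_t'X'\operatorname{diag}(v)KY,\qquad v=pM^{-1}w, \tag{4}$$
*has profile $w$ and attains both bounds. Moreover, $\kappa=1-\mathcal E_*/s+O(n^{-1/2})$. If $\mathcal E_*/s\to f$, the highest limiting efficiency of drift-proof linear strategies is*
$$\frac1{1+(2\mu-1)(1-f)}. \tag{5}$$

The proof is in Appendix D. Since $\alpha KY$ is the vector of ridge residuals, rule (4) fits the ordinary ridge regression and then reweights its residuals by age.

If $s$ is fixed and $p/n\to c$, then $f$ is the factor $f(c/s;c)<1$ of Equation (1). In this proportional regime $\tau\to\infty$. Linear strategies therefore pay a price that nonlinear ones can avoid.

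### 2.4 Forgetting and complexity

The usual remedy for drift is to discount old observations in the loss. Let $a:[0,\infty)\to[0,1]$ be continuous, nonincreasing and integrable, with $a(0)=1$, and extend it evenly to $\mathbb R$. Consider
$$\pi_t=x_t'\hat\beta_t,\qquad\hat\beta_t=\arg\min_b\ \sum_{j\ge1}a(j/n)(y_{t-j}-x_{t-j}'b)^2+nz\|b\|^2. \tag{6}$$
Here $n$ is a memory scale and the whole past may be used. Exposure is defined as before.

Recall that a **variogram** is a continuous even function $\psi$ with $\psi(0)=0$ such that $\sum_{i,j}r_ir_j\psi(u_i-u_j)\le0$ whenever $\sum_ir_i=0$.

**Proposition 4.** *Let $\Sigma=I$, $z>0$ and $p/n\to c\in(0,\infty)$. Put $k_\delta=\delta a/(1+\delta a)$ and let $\delta>0$ solve $c=z\delta+\int_0^\infty k_\delta$. The exposure of (6) converges to $-\inf_\lambda\hat k_\delta(\lambda)/\hat k_\delta(0)$. Furthermore:*

*(i) There is $\delta_*\in[0,\infty]$, depending only on $a$, such that (6) is drift-proof if and only if $\delta\le\delta_*$.*

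*(ii) We have $\delta_*=\infty$ if and only if $a>0$ and $1/a-1$ is a variogram. This requires $\liminf_{u\to\infty}u^2a(u)>0$.*

*(iii) For $a(u)=e^{-u}$, we have $e^2\le\delta_*<e^{5/2}$. Exponential forgetting is drift-proof if and only if $c\le\log(1+\delta_*)+z\delta_*$.*

The proof is in Appendix E. The form of $k_\delta$ is familiar from weighted sample covariance matrices (Silverstein and Bai, 1995). Ontaneda Mijares and Firoozye (2026) also note that forgetting has little effect on interpolating models. The new content is the classification (i)–(iii).

Since $\delta$ increases with $c$, adding features at fixed shrinkage can destroy protection but never create it. For small $z$, exponential forgetting stops protecting at a complexity between 2.1 and 2.6. The weights $a(u)=1/(1+u^2)$ protect at every complexity, and no weights with faster decay do.

## 3 Orders of magnitude

The backtest of Coqueret and Laguerre (2025) uses $n=12$ and $p=600$. Its predictors are persistent, so the figures below only illustrate our model at that size.

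By (2), a rotation with a period of about 17.5 months makes ridge regression lose 26.9% of its no-drift return. With $s=0.05$, we obtain $\tau=6\times10^{-4}$, far below the threshold. Reaching $\tau=1$ would take a window of about 41 years.

The simplest protection is (3) with triangular weights $w_j\propto n+1-j$. Then $d(w)=1/n$, because the Fejér kernel is nonnegative and has zeros. In the regime of Proposition 2(i), these weights keep $\sqrt{3/4}\approx86.6\%$ of the Sharpe ratio. Nearly optimal weights are
$$w_j=2\int_{(j-1)/n}^{j/n}(g*g)(u)\,du,\qquad g(u)\propto(\tfrac14-u^2)^{-0.4942}.$$
White (2022, appendix) computes $\|g*g\|_2^2\approx0.57465$ for this density, so they keep 93.3%.

## 4 Conclusion

Re-estimating a ridge regression at every date does not prevent permanent losses under posterior drift. Protection is free only when the window is much longer than $\sqrt p/s$. For much shorter windows, it costs 6.7% of the Sharpe ratio, and no stable strategy can pay less. These results assume Gaussian features that are independent over time. When $n^2s^2/p$ has a finite positive limit, we show that the price is positive but do not determine its value.

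# Appendix

## A Preliminary results

**Lemma 1.** *Let $w$ be summable with $\sum_jw_j=1$, and let $(b_t)$ be random vectors with $\mathbb E\|b_t\|^2\le r$. Then*
$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\sum_jw_j\mathbb E\langle b_t,b_{t-j}\rangle\ge-r\,d(w).$$
*In particular, if $\mathbb E[\pi_ty_t]$ is a fixed positive multiple of $\sum_jw_j\mathbb E\langle\beta_t,\beta_{t-j}\rangle$ under every drift, then $D(\pi)=d(w)$.*

*Proof.* Replacing $b_t$ by zero outside $\{1,\dots,T\}$ changes the double sum by at most $r\sum_j\min(j,T)|w_j|=o(T)$. By Parseval's identity, the modified sum equals
$$\frac1{2\pi}\int_{-\pi}^{\pi}\Big(\sum_jw_j\cos(j\omega)\Big)\,\mathbb E\Big\|\sum_{t=1}^Tb_te^{it\omega}\Big\|^2d\omega\ \ge\ -d(w)\,Tr.$$
In the last statement, equality is attained by a rotation. ∎

To a sequence $w$ we associate the step function $k^{(n)}(u)=nw_{\lceil nu\rceil}$. Direct integration gives
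$$\sum_jw_je^{ij\omega}=\chi(\omega)\int_0^\infty k^{(n)}(u)e^{in\omega u}\,du,\qquad\chi(\omega)=\frac{i\omega}{1-e^{-i\omega}}. \tag{7}$$
The function $\chi$ is bounded on $[0,\pi]$ and tends to one at zero.

**Lemma 2.** *If $k^{(n)}\to k$ in $L^1$ and $\int k>0$, then $d(w)\to-\inf_\lambda\hat k(\lambda)/\hat k(0)$.*

*Proof.* In (7), replacing $k^{(n)}$ by $k$ costs $o(1)$ uniformly on $[0,\pi]$. So does replacing $\chi$ by one. Indeed, $\chi\to1$ uniformly on $[0,n^{-1/2}]$, and beyond this interval the integral is $o(1)$ by the Riemann–Lebesgue lemma. It remains to take real parts and minimize. ∎

**Lemma 3.** *If $w\in\mathbb R^n$, $\sum_jw_j=1$ and $d(w)\to0$, then $\liminf n\|w\|^2\ge2\mu$. There is such a sequence with $n\|w\|^2\to2\mu$.*

*Proof.* Suppose that $n\|w\|^2=\|k^{(n)}\|_2^2\to\ell<\infty$ along a subsequence. Let $k$ be a weak limit point of $k^{(n)}$ in $L^2(0,1)$. Then $\int k=1$ and $\|k\|_2^2\le\ell$. Taking $\omega=\lambda/n$ in (7) gives $\hat k\ge0$.

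Convolve $k(|u|)/2$ with the triangular probability density on $[-\varepsilon,\varepsilon]$. The result $H$ is continuous and positive definite, vanishes outside $[-1-\varepsilon,1+\varepsilon]$, and satisfies $\int H=1$ and $\|H\|_2^2\le\ell/2$.

We use the theorem of Boas and Kac (1945): a continuous positive definite function that vanishes outside $[-L,L]$ has Fourier transform $|\mathcal Fg|^2$, for some complex $g\in L^2$ that vanishes outside $[-L/2,L/2]$. Apply it to $H$, and multiply $g$ by a phase so that $\int g=1$. The real part $g_0$ of $g$ has integral one, and $\|\mathcal Fg_0\|_4\le\|\mathcal Fg\|_4$ by the triangle inequality. Plancherel's identity gives $\|g_0*g_0\|_2\le\|H\|_2$. Rescaling $g_0$ to an interval of length one yields $\mu\le(1+\varepsilon)\ell/2$. As $\varepsilon$ is arbitrary, $\ell\ge2\mu$.

Conversely, let $g$ be admissible in the definition of $\mu$, with $g*g\in L^2$. Set $k(u)=2\int g(x)g(x+u)\,dx$ on $[0,1]$ and $w_j=\int_{(j-1)/n}^{j/n}k$. Then $\hat k=|\mathcal Fg|^2\ge0$ and $\sum_jw_j=1$. Lemma 2 gives $d(w)\to0$, and Jensen's inequality gives $n\|w\|^2\le\|k\|_2^2=2\|g*g\|_2^2$. A diagonal argument along a minimizing sequence of functions $g$ concludes. ∎

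**Lemma 4.** *Let $x_j$ be i.i.d. $\mathcal N(0,I_p)$, let $a_j\ge0$ be summable and let $\zeta>0$. Set $R=(\sum_ja_jx_jx_j'+\zeta I)^{-1}$, $h_j=a_jx_j'Rx_j$ and $\bar\delta=\mathbb E\operatorname{tr}R$. Then*
$$\zeta\bar\delta+\sum_j\mathbb Eh_j=p,\qquad\Big|\mathbb Eh_j-\frac{\bar\delta a_j}{1+\bar\delta a_j}\Big|\le\frac{4a_j\sqrt p}{\zeta}.$$

*Proof.* The identity is the expected trace of $RR^{-1}=I$. Let $R_j$ omit the $j$-th term and let $q_j=x_j'R_jx_j$. The Sherman–Morrison formula gives
$$h_j=\frac{a_jq_j}{1+a_jq_j},\qquad0\le\operatorname{tr}R_j-\operatorname{tr}R\le\frac{h_j}\zeta\le\frac1\zeta.$$
By the Efron–Stein inequality, $\mathbb V[\operatorname{tr}R]\le\zeta^{-2}\sum_j\mathbb Eh_j^2\le p/\zeta^2$. Also $\mathbb E(q_j-\operatorname{tr}R_j)^2=2\mathbb E\operatorname{tr}R_j^2\le2p/\zeta^2$. Hence $\mathbb E|q_j-\bar\delta|\le4\sqrt p/\zeta$. Finally, $q\mapsto a_jq/(1+a_jq)$ is $a_j$-Lipschitz on $[0,\infty)$. ∎

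## B Proof of Proposition 1

Let $R=(X'X+nzI)^{-1}$, $A=\mathbb E[RX'X]$ and $\bar\beta_t=n^{-1}\sum_{j=1}^n\beta_{t-j}$. The rows of $X$ are exchangeable, so $\mathbb E[Rx_{t-j}x_{t-j}']=A/n$ for each $j$. Conditionally on the drift $\beta$,
$$\mathbb E[\pi_t(z)y_t\mid\beta]=\beta_t'\Sigma A\bar\beta_t. \tag{8}$$
Under a rotation, $\mathbb E_\omega[\beta_{t-j}\beta_t']=\alpha^{-1}\cos(j\omega)I$, which gives (2). If $\Sigma=I$, orthogonal invariance makes $A$ a multiple of $I$, and Lemma 1 gives $D=d(\mathbf 1)$. The limit follows from Lemma 2, with $k$ the indicator of $[0,1]$. ∎

## C Proof of Proposition 2

### C.1 Moment bounds

From now on $R=(X'X+\alpha I)^{-1}$, $G=XX'$ and $\nu=\operatorname{tr}(\Sigma^2)/p\in[1,C]$. Since $n\le Cp$, standard Gaussian moment bounds give, for each fixed $q$,
$$\big\|\,\|G\|_{\rm op}\big\|_q\le Cp,\qquad\|G_{ij}/p-1_{i=j}\|_q\le Cp^{-1/2}. \tag{9}$$
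Wick's formula gives
$$\mathbb E[y_tx_t\mid\beta]=\Sigma\beta_t,\qquad\operatorname{Cov}(y_tx_t\mid\beta)=(1+\beta_t'\Sigma\beta_t)\Sigma+\Sigma\beta_t\beta_t'\Sigma. \tag{10}$$
For $w\in\mathbb R^n$, let $V_w=x_t'X'\operatorname{diag}(w)Y$, which is the position (3). By (10), under every drift,
$$\mathbb E[V_wy_t]=\sum_jw_j\mathbb E\langle\Sigma\beta_t,\Sigma\beta_{t-j}\rangle,\qquad\mathbb EV_w^2=\nu p\sum_jw_j^2\big(1+\mathbb E\beta_{t-j}'\Sigma\beta_{t-j}\big)+O(ns\|w\|^2), \tag{11}$$
where the remainder is nonnegative. Thus $\mathbb EV_w^2\asymp p\|w\|^2$, and $V_w$ is stable.

Next, $\|RX'Y\|^2\le\alpha^{-2}\|G\|_{\rm op}\|Y\|^2$. With (9) and Cauchy–Schwarz, this gives $\mathbb E[(\pi_t^*)^2]\le Cns^2/p$ under every drift, and $\mathbb E_0[(\pi_t^*)^4]\le C(ns^2/p)^2$. On the other hand, $\mathcal E_*\ge\mathcal E(V_{\mathbf 1})^2/\mathcal L(V_{\mathbf 1})\ge ns^2/(Cp)$ by (11). Therefore
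$$\mathcal E_*\asymp ns^2/p,\qquad\mathbb E[(\pi_t^*)^2]\le C\mathcal E_*\ \text{ under every drift},\qquad\mathbb E_0[(\pi_t^*)^4]\le C\mathcal E_*^2. \tag{12}$$

### C.2 Rotations when $\tau$ is bounded

Here $ns/p=\sqrt{\tau/p}\to0$. All estimates below are uniform in $\omega$. Write $Z=(x_t,X,Y)$ and $c_\omega=(\cos j\omega)_{j\le n}$. Under $\mathbb P_\omega$ and given the features, $Y$ is centered Gaussian with covariance
$$\Gamma_\omega=I+\alpha^{-1}\big(\cos((i-j)\omega)\,G_{ij}\big)_{i,j}.$$
Expanding the cosine of the difference shows that $I\preceq\Gamma_\omega\preceq(1+2\|G\|_{\rm op}/\alpha)I$.

**Step 1: the linear statistics.** Set
$$U_w=\frac{V_w}{\sqrt{(1+s)\nu np}},\qquad\sigma^2=\frac{\nu ns^2}{(1+s)p}.$$
Then, uniformly in $w$,
$$\mathbb E_\omega U_w^2=(1+o(1))\frac{\|w\|^2}n,\qquad\mathbb E_\omega U_w^4\le C\Big(\frac{\|w\|^2}n\Big)^2. \tag{13}$$
The first estimate follows from (11). For the second, integrating over $x_t$ and then over $Y$ gives
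$$\mathbb E_\omega[V_w^4\mid X]\le9\big(\operatorname{tr}[\operatorname{diag}(w)X\Sigma X'\operatorname{diag}(w)\Gamma_\omega]\big)^2\le C\big(\|w\|^2\|G\|_{\rm op}\|\Gamma_\omega\|_{\rm op}\big)^2,$$
and we apply (9).

**Step 2: the conditional mean is almost linear.** Gaussian conditioning gives $\mathbb E_\omega[y_t\mid Z]=\alpha^{-1}x_t'X'\operatorname{diag}(c_\omega)\Gamma_\omega^{-1}Y$. Replacing $\Gamma_\omega$ by $(1+s)I$ turns this into $\sigma U_{c_\omega}$. Since $\Gamma_\omega\succeq I$,
$$\mathbb E_\omega\big[\|\Gamma_\omega^{-1}Y-(1+s)^{-1}Y\|^2\mid X\big]\le\|\Gamma_\omega-(1+s)I\|_F^2\le s^2\|G/p-I\|_F^2.$$
By (9),
$$\mathbb E_\omega\big(\mathbb E_\omega[y_t\mid Z]-\sigma U_{c_\omega}\big)^2\le C\alpha^{-2}p\,\tau\le C\sigma^2\tau/n.$$
Taking $\omega=0$ gives $\mathcal E_*\sim\sigma^2$. Moreover, every stable sequence normalized by $\mathcal L(\pi)=1$ satisfies
$$\sigma^{-1}\mathbb E_\omega[\pi_ty_t]=\mathbb E_\omega[\pi_tU_{c_\omega}]+o(1). \tag{14}$$
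Rotations are stationary, so the left side does not depend on $t$.

**Step 3: rotations are hard to detect.** Let $P_\omega$ be the law of $Z$. Given the features, the sum of the two Kullback–Leibler divergences between $\mathcal N(0,\Gamma_\omega)$ and $\mathcal N(0,\Gamma_0)$ is
$$\tfrac12\|\Gamma_0^{-1/2}(\Gamma_\omega-\Gamma_0)\Gamma_\omega^{-1/2}\|_F^2\le\tfrac12\|\Gamma_\omega-\Gamma_0\|_F^2\le2\alpha^{-2}\sum_{i\ne j}G_{ij}^2.$$
As $\mathbb EG_{ij}^2=\nu p$ for $i\ne j$,
$$\mathrm{KL}(P_\omega\|P_0)\le2\nu\tau. \tag{15}$$

**Step 4: volatility.** Under $\mathbb P_0$, the posterior covariance of the loadings is $R$. Hence
$$\mathbb E_0[y_t^2\mid Z]=1+x_t'Rx_t+(\pi_t^*)^2,\qquad x_t'Rx_t=\alpha^{-1}\|x_t\|^2-\alpha^{-1}x_t'RX'Xx_t.$$
The matrix $RX'X$ is positive semidefinite with trace at most $n$, so the last term is $O(n/\alpha)=o(1)$ in $L^2$. With (9) and (12), we obtain
$$\mathbb E_0[y_t^2\mid Z]-(1+s)\to0\quad\text{in }L^2(P_0). \tag{16}$$
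Also $\mathcal E(\pi)^2\le\mathcal L(\pi)\mathcal E_*=o(\mathcal L(\pi))$. Thus, whenever $\mathbb E_0[\pi_t^4]\le C\mathcal L(\pi)^2$,
$$SR(\pi)^2\sim\operatorname{eff}(\pi)\,\frac{\sigma^2}{1+s}. \tag{17}$$
By (12) and (13), this applies to $\pi^*$ and to $V_w$.

### C.3 Proof of (i)

**Upper bounds.** Normalize $\mathcal L(\pi)=1$. It suffices to treat subsequences along which $\operatorname{eff}(\pi)\to\rho^2$, so that $\mathcal E(\pi)/\sigma\to\rho$. If $\rho=0$, both bounds follow from (17) for $\pi^*$ and from $\mathbb V_0[\pi_ty_t]\ge\mathbb E_0[\pi_t^2e_t^2]=1$. Assume $\rho>0$.

By (16), there are events $\mathcal G$, determined by $Z$, with $P_0(\mathcal G)\to1$ and on which $\mathbb E_0[y_t^2\mid Z]\ge1+s-o(1)$. Let $\ell_n=\mathbb E_0[\pi_t^21_{\mathcal G}]\le1$. Since $U_b$ is linear in $b$, there is a vector $w\in\mathbb R^n$ such that
$$\langle w,b\rangle=\mathbb E_0[\pi_t1_{\mathcal G}U_b]\quad\text{for all }b\in\mathbb R^n.$$
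Taking $b=w$, Cauchy–Schwarz and (13) give
$$n\|w\|^2\le(1+o(1))\,\ell_n. \tag{18}$$

We now use Hölder's inequality with exponents $2,4,4$, together with stability and (13). It gives $|\mathbb E_0[\pi_t1_{\mathcal G^c}U_{c_\omega}]|\le CP_0(\mathcal G^c)^{1/4}$. Applied to the measure $|P_\omega-P_0|\le P_\omega+P_0$, it also gives
$$\big|\mathbb E_\omega[\pi_tU_{c_\omega}]-\mathbb E_0[\pi_tU_{c_\omega}]\big|\le C\|P_\omega-P_0\|_{\rm TV}^{1/4}\le C\tau^{1/8},$$
where the last step uses (15) and Pinsker's inequality. Combining these bounds with (14),
$$\sum_jw_j\cos(j\omega)=\sigma^{-1}\mathbb E_\omega[\pi_ty_t]+o(1)\quad\text{uniformly in }\omega.$$
The right side tends to $\rho$ for $\omega=0$. For every $\omega$, it is at least $-D(\pi)\mathcal E(\pi)/\sigma-o(1)$, which tends to zero. Hence $d(w)\to0$.

Lemma 3, applied to $w/\sum_jw_j$, and (18) now yield $\liminf\ell_n\ge2\mu\rho^2$. Since $\ell_n\le1$, we get $\rho^2\le1/(2\mu)$. Moreover, $\mathbb V_0[\pi_ty_t]\ge(1+s)\ell_n-o(1)$, so
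$$SR(\pi)^2\le(1+o(1))\frac{\sigma^2}{2\mu(1+s)}\sim\frac{SR(\pi^*)^2}{2\mu}.$$

**Attainment.** Take the weights of Lemma 3 and $\pi=V_w$, which is stable. By (11), $\mathcal E(\pi)=\nu s$, and Lemma 1 with $b_t=\Sigma\beta_t$ gives $D(\pi)\le Cd(w)\to0$. Again by (11), $\mathcal L(\pi)\sim(1+s)\nu p\|w\|^2$. Therefore $\operatorname{eff}(\pi)\sim1/(n\|w\|^2)\to1/(2\mu)$, and (17) gives the Sharpe ratio. ∎

### C.4 Proof of (ii)

Normalize $\mathcal L(\pi)=1$. By (14), $\mathbb E_0[\pi_tU_{\mathbf 1}]\to1$, so $\pi_t-U_{\mathbf 1}\to0$ in $L^2(P_0)$. Let $\omega=\lambda_*/n$, where $\lambda_*$ minimizes $\sin(\lambda)/\lambda$. For every event $B$,
$$P_\omega(B)\log\frac1{P_0(B)}\le\mathrm{KL}(P_\omega\|P_0)+\log2.$$
By (15), it follows that $\pi_t-U_{\mathbf 1}\to0$ in $P_\omega$-probability.

The product $(\pi_t-U_{\mathbf 1})U_{c_\omega}$ then tends to zero in probability. It is bounded in $L^{4/3}(P_\omega)$ by stability and (13), so its mean tends to zero. Using (14) and polarizing (13),
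$$\sigma^{-1}\mathbb E_\omega[\pi_ty_t]=\mathbb E_\omega[U_{\mathbf 1}U_{c_\omega}]+o(1)=\frac1n\sum_{j=1}^n\cos(j\omega)+o(1)\to-d_*.$$
Since $\mathcal E(\pi)\sim\sigma$, the claim follows. The argument applies along any subsequence on which $\tau$ is bounded. This proves the "only if" part of the last assertion of the proposition. ∎

### C.5 Proof of (iii)

**The strategy.** Let $A=\mathbb E[RX'X]$. In an eigenbasis of $\Sigma$, changing the sign of one coordinate preserves the law of $X$, so $A$ is diagonal in that basis. Also $0\preceq A\preceq n\Sigma/\alpha$. By (12),
$$\|A\Sigma^{-1}\|_{\rm op}+\|\Sigma A\|_{\rm op}\le Cn/\alpha\le C\mathcal E_*/s. \tag{19}$$
Set $\eta=s/\sqrt p$, $m=\lceil n\tau^{-1/4}\rceil$ and $\gamma_i=\eta(1-\eta)^{i-1}$. Then $\eta\to0$, $m/n\to0$ and $\eta m\ge\tau^{1/4}\to\infty$. For large $n$, define
$$b_1=\sum_{i=1}^m\gamma_iy_{t-i}x_{t-i},\qquad b_2=\frac1n\sum_{j=m+1}^ny_{t-j}x_{t-j},\qquad\hat u_t=\frac{b_1'A\Sigma^{-1}b_2}{\mathcal E_*}.$$
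The strategy is
$$\pi_t=\varphi(\hat u_t)\,\pi_t^*,\qquad\varphi(u)=\min(1,\max(0,u)).$$

By (8), the relative profitability of $\pi^*$ given the drift is $g_t=\beta_t'\Sigma A\bar\beta_t/\mathcal E_*$. Let $u_t=\sum_{i\ge1}\gamma_ig_{t-i}$. By (19), $\|g_t\|_2\le C$ and $\|u_t\|_2\le C$. The estimates of Steps 1 to 3 are uniform over drifts and dates.

**Step 1: $\|\hat u_t-u_t\|_2\to0$.** Given the drift, $b_1$ and $b_2$ are independent. By (10), their conditional means are $O(\sqrt s)$ in $L^4$. Since $\sum_i\gamma_i^2\le\eta$, their conditional covariances are bounded by $r_1\eta I$ and $r_2I/n$, for random scalars with $\mathbb Er_1^2+\mathbb Er_2^2\le C$. Expanding the variance of the bilinear form and using (19),
$$\mathbb E\,\mathbb V[\hat u_t\mid\beta]\le\frac C{s^2}\Big(\eta s+\frac sn+\frac{p\eta}n\Big)=C\Big(\frac1{\sqrt p}+\frac1{\sqrt{\tau p}}+\frac1{\sqrt\tau}\Big)\to0.$$
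The conditional mean is $\mathcal E_*^{-1}\sum_{i\le m}\gamma_i\beta_{t-i}'\Sigma A\tilde\beta_t$, with $\tilde\beta_t=n^{-1}\sum_{m<j\le n}\beta_{t-j}$. For $i\le m$, the difference $\bar\beta_{t-i}-\tilde\beta_t$ is $1/n$ times a sum of $m$ loadings. Hence
$$\|\mathbb E[\hat u_t\mid\beta]-u_t\|_2\le C\big(m/n+(1-\eta)^m\big)\to0.$$

**Step 2: reduction to $g_t$.** We have $\mathbb E[\pi_ty_t]=\mathbb E[\varphi(\hat u_t)W_t]$, where
$$W_t=\beta_t'\Sigma RX'Y=\sum_{j=1}^n(\beta_t'\Sigma Rx_{t-j})(x_{t-j}'\beta_{t-j}+e_{t-j}).$$
If $R_j$ omits $x_{t-j}$, the Sherman–Morrison formula gives $|\beta_t'\Sigma Rx_{t-j}|\le|\beta_t'\Sigma R_jx_{t-j}|$. Given $R_j$ and the drift, $\beta_t'\Sigma R_jx_{t-j}$ is centered Gaussian with standard deviation at most $C\|\beta_t\|/\alpha$. We apply Minkowski's inequality to the signal terms and orthogonality to the noise terms. As $ns=\sqrt{\tau p}\to\infty$,
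$$\|W_t\|_2\le C(ns+\sqrt{ns})/\alpha\le C\mathcal E_*.$$
Since $\varphi$ is 1-Lipschitz and $\mathbb E[W_t\mid\beta]=\mathcal E_*g_t$, Step 1 gives
$$\mathbb E[\pi_ty_t]/\mathcal E_*=\mathbb E[\varphi(u_t)g_t]+o(1).$$

**Step 3: telescoping.** Let $\Phi(u)=\int_0^u\varphi$. We have $u_{t+1}-u_t=\eta(g_t-u_t)$ and $u\varphi(u)\ge0$. Taylor's inequality gives
$$\eta\,\varphi(u_t)g_t\ge\varphi(u_t)(u_{t+1}-u_t)\ge\Phi(u_{t+1})-\Phi(u_t)-\tfrac12\eta^2(g_t-u_t)^2.$$
Since $0\le\Phi(u)\le|u|$, summing yields $\liminf_TT^{-1}\sum_{t\le T}\mathbb E[\varphi(u_t)g_t]\ge-C\eta$. The worst long-run loss is therefore $o(\mathcal E_*)$.

**Step 4: performance without drift.** Under $\mathbb P_0$, $u_t=\xi_1'\Sigma A\xi_1/\mathcal E_*$ has mean one and, by (19), variance at most $C/p$. By Step 1, the bounded variable $\varphi(\hat u_t)$ tends to one in every $L^q$, $q<\infty$. Hölder's inequality and (12) give
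$$\|\pi_t-\pi_t^*\|_2+\|(\pi_t-\pi_t^*)y_t\|_2=o(\sqrt{\mathcal E_*}).$$
Recall that $\mathcal E(\pi)=\mathbb E_0[\pi_t\pi_t^*]$ and $\mathbb V_0[\pi_t^*y_t]\ge\mathcal E_*$. The expected return, leverage and volatility of $\pi$ are thus asymptotically equivalent to those of $\pi^*$. This gives both limits in (iii) and, with Step 3, $D(\pi)\to0$. Stability follows from $|\pi_t|\le|\pi_t^*|$ and (12). ∎

## D Proof of Proposition 3

Under a rotation,
$$\mathbb E_\omega[\pi_ty_t]=\sum_j\mathbb E_\omega[\beta_t'B_jx_{t-j}'\beta_{t-j}]=s\sum_jw_j\cos(j\omega).$$
Hence $\mathcal E(\pi)=s\sum_jw_j$ and $D(\pi)\ge d(w)$.

For any $v$, the profile of $\pi^v$ is $Mv/p$, because $(G\operatorname{diag}(v)K)_{jj}=\sum_iG_{ji}K_{ji}v_i$. For this strategy, orthogonal invariance makes each $\mathbb E[B_jx_{t-j}']$ a multiple of $I$. With $v=pM^{-1}w$, the profile is $w$ and Lemma 1 gives $D(\pi^v)=d(w)$.

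Under $\mathbb P_0$, the covariance of $Y$ given $X$ is $\alpha^{-1}K^{-1}$. For any linear strategy $\pi$ with profile $w$,
$$\mathbb E_0[\pi_t\pi_t^v]=\alpha^{-1}\mathbb E\operatorname{tr}(B\operatorname{diag}(v)X)=s\,v'w.$$
The same formula holds for $\pi=\pi^v$. Thus $\pi-\pi^v$ is orthogonal to $\pi^v$, and
$$\mathcal L(\pi)\ge\mathcal L(\pi^v)=sp\,w'M^{-1}w=\frac{sp}{nm_1}\Big[\big(\textstyle\sum_jw_j\big)^2+\kappa\Big(n\|w\|^2-\big(\textstyle\sum_jw_j\big)^2\Big)\Big].$$
Since $\pi^*=\pi^{\mathbf 1}$, we have $\mathcal E_*=snm_1/p$. This proves the efficiency bound and its attainment.

It remains to evaluate $\kappa$. Apply Lemma 4 with $n$ unit weights and $\zeta=\alpha$. As $(GK)_{11}=h_1$,
$$m_1=\mathbb Eh_1=\frac{\bar\delta}{1+\bar\delta}+O(sp^{-1/2}),\qquad\bar\delta=\frac{p-nm_1}\alpha=s-\mathcal E_*.$$
Next, $K_{11}=(1-h_1)/\alpha\in[0,1/\alpha]$ and $\mathbb E|G_{11}-p|\le\sqrt{2p}$. Hence $M_{11}=s(1-m_1)+O(sp^{-1/2})$. The trace identity $nM_{11}=m_1+(n-1)m_2$ then gives
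$$m_2=\frac s{1+\bar\delta}+O(sn^{-1/2}).$$
Since $0\le\bar\delta\le s\le C$, we obtain $\kappa=\bar\delta/s+O(n^{-1/2})$, as claimed. Formula (5) follows from both parts of Lemma 3. ∎

## E Proof of Proposition 4

Apply Lemma 4 to the past features, with $a_j=a(j/n)$ and $\zeta=nz$. By orthogonal invariance,
$$\mathbb E[\pi_ty_t]=\sum_jw_j\mathbb E\langle\beta_t,\beta_{t-j}\rangle,\qquad w_j=\mathbb Eh_j/p,$$
so $D(\pi)=d(w)$ by Lemma 1. The number $\bar\delta\le p/(nz)$ is bounded, and Lemma 4 gives
$$\frac1n\sum_j\big|\mathbb Eh_j-k_{\bar\delta}(j/n)\big|=O(n^{-1/2}),\qquad z\bar\delta+\frac1n\sum_jk_{\bar\delta}(j/n)\to c.$$
The map $\delta\mapsto z\delta+\int_0^\infty k_\delta$ is a continuous increasing bijection of $[0,\infty)$. By dominated convergence, $\bar\delta\to\delta$ and the step function of $w$ converges to $k_\delta/c$ in $L^1$. Lemma 2 gives the limiting exposure. By Bochner's theorem, it vanishes if and only if $k_\delta$ is positive definite on $\mathbb R$.

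**(i)** For $0<r<1$,
$$k_{r\delta}=\frac{rk_\delta}{1-(1-r)k_\delta}=r\sum_{l\ge0}(1-r)^lk_\delta^{l+1}.$$
Products, positive combinations and pointwise limits preserve positive definiteness. The set of $\delta\ge0$ for which $k_\delta$ is positive definite is therefore a closed interval that starts at zero.

**(ii)** We use two classical facts (Berg et al., 1984). If $\psi$ is a variogram, then $e^{-x\psi}$ is positive definite for all $x>0$ (Schoenberg's theorem), and $\sqrt\psi$ is subadditive.

If $\psi=1/a-1$ is a variogram, then $k_\delta=\delta\int_0^\infty e^{-x(1+\delta)}e^{-x\psi}dx$ is positive definite for every $\delta$.

Conversely, suppose that every $k_\delta$ is positive definite. Their pointwise limit $1_{\{a>0\}}$ is positive definite and continuous at zero, hence continuous everywhere. Thus $a>0$. The functions $\delta(k_\delta(0)-k_\delta)$ are variograms and converge pointwise to the continuous function $1/a-1$, which is therefore a variogram. Subadditivity of its square root gives $1/a(u)\le C(1+u^2)$.

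**(iii)** Write $\delta=e^v$ with $v>0$. Then $\int_0^\infty k_\delta=\log(1+\delta)$, and $-k_\delta'(u)=\ell(u-v)$ for $u>0$, where $\ell$ is the logistic density. This density is even, has characteristic function $\pi\lambda/\sinh(\pi\lambda)$, and equals $\sum_{j\ge1}(-1)^{j-1}je^{-jx}$ for $x>0$. Integrating by parts and completing the integral to the whole line,
$$\hat k_\delta(\lambda)=\frac1\lambda\int_0^\infty\ell(u-v)\sin(\lambda u)\,du=\frac{\pi\sin(v\lambda)}{\sinh(\pi\lambda)}+\sum_{j\ge1}(-1)^{j-1}\frac{je^{-jv}}{j^2+\lambda^2}.$$
For $v\ge2$, the terms of the series decrease in absolute value. Its sum lies between $(e^{-v}-2e^{-2v})/(1+\lambda^2)$ and $e^{-v}/(1+\lambda^2)$.

For $v=5/2$ and $\lambda=8/5$, the first term is below $-0.031$ and the series is below $0.024$. Hence $\delta_*<e^{5/2}$.

For $v=2$, the series exceeds $0.098/(1+\lambda^2)$, and the first term is nonnegative for $\lambda\le\pi/2$. For $\lambda=\pi/2+x$ with $x>0$, we use $|\sin2\lambda|\le2x$, $\sinh(\pi\lambda)\ge e^{\pi x}\sinh(\pi^2/2)$ and $1+\lambda^2\le(1+\pi^2/4)e^x$. They give
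$$(1+\lambda^2)\frac{\pi|\sin2\lambda|}{\sinh(\pi\lambda)}\le0.32\,xe^{-2x}<0.06.$$
Thus $\hat k_\delta>0$ and $\delta_*\ge e^2$. ∎
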